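\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Moderate deviations via one exponential inequality]{One exponential inequality for moderate deviations of random sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the moderate deviation principles of Eichelsbacher and L\"owe for random sums. The summands are i.i.d., centered, of variance one and satisfy Cram\'er's condition. Their number is independent of them and, after rescaling, obeys a large deviation principle. A single elementary inequality yields both the upper and the lower bound, in the Gaussian as well as in the non-Gaussian case. No limit theorem is used, and the rate function of the summation index need not be convex.
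\end{abstract}

\maketitle

\section{Introduction}

Cram\'er's work \cite{Cramer} of 1938 on the tails of sums of independent and identically distributed (i.i.d.) random variables rests on a simple device: an exponential weight turns a rare event into a typical one. The same weight, combined with Markov's inequality, gives the bound named after Chernoff \cite{Chernoff}. Today these ideas are mostly applied through general results such as the G\"artner--Ellis theorem. The point of this note is that for the moderate deviations of random sums it is much shorter to apply them directly, conditionally on the number of summands.

By a random sum we mean
\[
S_\nu=\sum_{i=1}^{\nu}X_i ,
\]
where the index $\nu$ takes values in $\N_0$ and is independent of $(X_i)_i$. For the theory and its applications see the monographs \cite{GK} and \cite{Kal}. For centered summands of finite variance, the limit law of the rescaled sum is Gaussian if $\nu$ concentrates around its mean, as a Poisson index does. Otherwise different laws appear, e.g.\ the Laplace law for a geometric index.

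Eichelsbacher and L\"owe \cite{EL} found the same dichotomy for moderate deviations. To describe it, we fix the terminology. Let $v_k\to\infty$. Real random variables $(Y_k)_k$ obey a large deviation principle (LDP) with speed $v_k$ and rate function $I:\R\to[0,\infty]$ if
\begin{itemize}
\item the sets $\{I\le L\}$, $L<\infty$, are compact;
\item $\liminf_{k} v_k^{-1}\log\P(Y_k\in G)\ge-\inf_G I$ for all open $G\subseteq\R$;
\item $\limsup_{k} v_k^{-1}\log\P(Y_k\in A)\le-\inf_A I$ for all closed $A\subseteq\R$.
\end{itemize}
As in \cite{EL}, compactness of the level sets is part of the definition. On scales between the central limit theorem and the law of large numbers, an LDP is called a moderate deviation principle (MDP).

The main results of \cite{EL} are Theorems 3.4 and 3.10 there (we use the numbering of the arXiv version). They concern $S_{\nu_k}/\mu_k^{1/2+\alpha}$, where $\mu_k=\E\nu_k\to\infty$, $0<\alpha<\frac12$, and the $X_i$ are i.i.d.\ and standardized, with a moment generating function that is finite near $0$. The first is an MDP with rate function $y^2/2$ for a strongly concentrated index. The second is an MDP with rate function $\inf_s\{y^2/(2s)+I(s)\}$ for an index which, suitably rescaled, obeys an LDP at the speed of the MDP with a convex rate function $I$. The two theorems have separate proofs, and each proof first treats Gaussian summands. The first uses a lemma of Varadhan, Lindeberg's replacement method and the G\"artner--Ellis theorem. The second uses a two-sided truncation of the index, Gaussian tail estimates, the MDP for a fixed number of summands, and a lemma that passes from tails to general sets.

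Two other lines of work are close. Results of this type for compound fractional Poisson processes and time-changed L\'evy processes are obtained in \cite{BM} and \cite{IMM} from the G\"artner--Ellis theorem. Under the hypotheses of \cite{EL} that theorem does not apply directly, see Examples \ref{poisson} and \ref{geom}. Secondly, rate functions of the above form are familiar from the large deviations of mixtures, due to Dinwoodie and Zabell \cite{DiZa}, Chaganty \cite{Cha} and Biggins \cite{Big}. On that route one first proves an LDP for the conditional laws along every convergent sequence of values of the rescaled index, and then invokes a general theorem to mix these LDPs.

We prove both theorems of \cite{EL} at once and use none of the results just listed. The only input is a Taylor expansion. From it we derive one inequality, \eqref{key} below, with a free parameter $t$. The choice $t=0$ gives the upper bound, and the choice $t=y/s$ gives the lower bound. Gaussian summands and small values of the index need no separate estimates, and neither bound involves a compactness or tightness argument.

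The ingredients are classical, and our contribution is the way they are put together. Applying Chernoff's bound under an exponential weight is the idea behind the lower bound in the G\"artner--Ellis theorem, see \cite[Section 2.3]{DZ}. A conditional version of it was recently used by Borovkov and Borovkov \cite{BB} for increments of processes. The splitting into finitely many level sets in our upper bound is borrowed from a standard proof of Varadhan's lemma, see \cite[Chapter III]{dH}.

Section 2 records the Taylor expansion. Section 3 contains the proof and the two theorems of \cite{EL}. In Section 4 we comment on the large deviation scale, for Gaussian summands only.

\section{Independent summands and martingale differences}

Write $S_n=X_1+\dots+X_n$ and $S_0=0$. Our concern is case (i) of the following assumption. We include case (ii), the martingale setting of \cite[Section 2]{EL}, since it takes only two more sentences.

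\begin{ass}\label{summands}
One of the following holds.
\begin{enumerate}
\item[(i)] The $X_i$ are i.i.d.\ with $\E X_1=0$ and $\E X_1^2=1$, and $\Lambda(\theta):=\log\E e^{\theta X_1}$ is finite in a neighborhood of $0$ (Cram\'er's condition).
\item[(ii)] The $X_i$ are uniformly bounded, and $\E[X_i\mid\mathcal F_{i-1}]=0$ and $\E[X_i^2\mid\mathcal F_{i-1}]=1$ a.s., where $\mathcal F_i=\sigma(X_1,\dots,X_i)$.
\end{enumerate}
\end{ass}

\begin{lemma}
Under Assumption \ref{summands} there are $C,\theta_0>0$ such that
\begin{equation}\label{taylor}
\bigl|\log\E e^{\theta S_n-n\theta^2/2}\bigr|\le Cn|\theta|^3
\qquad\text{for all } n\in\N_0,\ |\theta|\le\theta_0 .
\end{equation}
\end{lemma}

\begin{proof}
In case (i) the left-hand side equals $n|\Lambda(\theta)-\theta^2/2|$. The function $\Lambda$ is smooth near $0$ with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=1$, so \eqref{taylor} is Taylor's formula.

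In case (ii) we have $\E[e^{\theta X_i}\mid\mathcal F_{i-1}]=1+\theta^2/2+O(|\theta|^3)$, with a constant that depends only on the bound for the $X_i$. For small $\theta$ this lies between $e^{\theta^2/2-C|\theta|^3}$ and $e^{\theta^2/2+C|\theta|^3}$, and successive conditioning gives \eqref{taylor}.
\end{proof}

Nothing else about the summands will be used.

\section{Random sums}

Throughout, each $\nu_k$ takes values in $\N_0$ and is independent of $(X_i)_i$. The following statement contains the Gaussian and the non-Gaussian case.

\begin{theorem}\label{main}
Let Assumption \ref{summands} hold, and let $m_k,v_k>0$ satisfy $v_k\to\infty$ and $v_k/m_k\to0$. If $N_k:=\nu_k/m_k$ obeys an LDP with speed $v_k$ and rate function $I$, then $Z_k:=S_{\nu_k}/\sqrt{m_kv_k}$ obeys an LDP with speed $v_k$ and rate function
\begin{equation}\label{J}
J(y)=\inf_{s\ge0}\Bigl\{\frac{y^2}{2s}+I(s)\Bigr\}.
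\end{equation}
Here $0/0:=0$, and $y^2/0:=\infty$ for $y\ne0$.
\end{theorem}

\begin{proof}
We drop the index $k$, which is taken large. By $o(v)$ we denote a term whose modulus is at most $\eta_kv_k$ for a \emph{non-random} sequence $\eta_k\to0$. This sequence may depend on the parameters that are held fixed.

\smallskip
\emph{The inequality.} For $t\in\R$ put
\[
L_t:=\exp\bigl(v(tZ-t^2N/2)\bigr).
\]
Then $L_t=e^{\theta S_\nu-\nu\theta^2/2}$ with $\theta=t\sqrt{v/m}\to0$. Independence and \eqref{taylor} give $|\log\E[L_t\mid N]|\le C\nu|\theta|^3=Ct^2|\theta|Nv$. Hence, for fixed $t\in\R$ and $b>0$,
\begin{equation}\label{mass}
\E[L_t\mid N]=e^{o(v)}\qquad\text{on }\{N\le b\}.
\end{equation}
Now fix $a>0$ as well, put $u=a/b$, and note that
\[
L_{t\pm u}=L_t\exp\bigl(v(\pm u(Z-tN)-u^2N/2)\bigr).
\]
If $N\le b$ and $|Z-tN|\ge a$, then one of the two exponents is at least $v(ua-u^2b/2)=va^2/(2b)$, so that $L_t\le e^{-va^2/(2b)}(L_{t+u}+L_{t-u})$. Applying \eqref{mass} to $t\pm u$ we obtain
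\begin{equation}\label{key}
\E\bigl[L_t\,\one_{\{|Z-tN|\ge a\}}\bigm| N\bigr]\le e^{-va^2/(2b)+o(v)}\qquad\text{on }\{N\le b\}.
\end{equation}

\smallskip
\emph{The lower bound.} Let $G$ be open, $y\in G$, and $s\ge0$ with $y^2/(2s)<\infty$. Put $t=y/s$, so that $y=ts$ and $y^2/(2s)=t^2s/2$, also if $y=s=0$. For small $\delta>0$, the conditions $|N-s|<\delta$ and $|Z-tN|<\delta$ together imply
\[
Z\in G\qquad\text{and}\qquad L_t\le e^{v\kappa},\quad\text{where }\kappa:=t^2(s+\delta)/2+|t|\delta .
\]
Subtract \eqref{key} from \eqref{mass}, with $a=\delta$ and $b=s+\delta$. On $\{|N-s|<\delta\}$ this gives
\[
e^{v\kappa}\,\P(Z\in G\mid N)\ge\E\bigl[L_t\,\one_{\{|Z-tN|<\delta\}}\bigm|N\bigr]
\ge e^{o(v)}-e^{-v\delta^2/(2b)+o(v)}=e^{o(v)} .
\]
Thus $\P(Z\in G)\ge e^{-v\kappa+o(v)}\,\P(|N-s|<\delta)$, and the lower bound for $N$ yields
\[
\liminf_{k\to\infty} v^{-1}\log\P(Z\in G)\ge-\kappa-I(s).
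\]
Let $\delta\to0$, so that $\kappa\to y^2/(2s)$, and optimize over $s$ and $y$.

\smallskip
\emph{The upper bound.} Let $A\neq\emptyset$ be closed and $a=\min_{y\in A}|y|$. Since $J$ is a nondecreasing function of $|y|$, we have $\inf_AJ=J(a)$. We may assume $J(a)>0$. Then $a>0$, because $\P(N\ge0)=1$ forces $J(0)=\inf_{s\ge0}I(s)=0$.

Fix $0<c<J(a)$ and $r\in\N$. Put $\eps=c/r$, $s_0=\infty$, and $s_j=a^2/(2j\eps)$ for $1\le j\le r$. By \eqref{key} with $t=0$ and $b=s_j$,
\[
\P(|Z|\ge a\mid N)\le e^{-vj\eps+o(v)}\qquad\text{on }\{N\le s_j\},
\]
and this is trivially true for $j=0$ too. If $0\le j<r$ and $s\ge s_{j+1}$, then \eqref{J} gives $I(s)\ge c-a^2/(2s)\ge c-(j+1)\eps$. So the upper bound for $N$ yields
\[
\P(N\ge s_{j+1})\le e^{-v(c-(j+1)\eps)+o(v)} .
\]
Splitting according to whether $N\le s_r$ or $s_{j+1}<N\le s_j$, we find
\[
\P(Z\in A)\le\P(|Z|\ge a)\le e^{-vc+o(v)}+\sum_{j=0}^{r-1}e^{-vj\eps+o(v)}\,\P(N\ge s_{j+1})\le e^{-v(c-\eps)+o(v)} .
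\]
Hence $\limsup_k v^{-1}\log\P(Z\in A)\le-c+c/r$. Let $r\to\infty$ and then $c\uparrow J(a)$.

\smallskip
\emph{The level sets.} The function $H(s,z)=z^2/2+I(s)$ has compact level sets in $[0,\infty)\times\R$, and $J(y)=\inf\{H(s,z):z\sqrt s=y\}$. This infimum is therefore attained whenever it is finite. So $\{J\le L\}$ is the image of $\{H\le L\}$ under the continuous map $(s,z)\mapsto z\sqrt s$, and is compact.
\end{proof}

\begin{remark}
The MDP for a fixed number of summands was not used, and it follows as a special case. Let $a_n\to\infty$ with $a_n/\sqrt n\to0$, and take $\nu_n=m_n=n$ and $v_n=a_n^2$. Then $I(1)=0$ and $I=\infty$ elsewhere, so $S_n/(a_n\sqrt n)$ obeys an MDP with speed $a_n^2$ and rate function $y^2/2$. These are Theorems 2.1 and 2.3 of \cite{EL}; see also \cite[Theorem 3.7.1]{DZ} and \cite{Dembo}.
\end{remark}

It remains to insert the scalings of \cite{EL}. For the rest of this section fix $0<\alpha<\frac12$, assume that $\mu_k:=\E\nu_k$ is finite and tends to infinity, and put
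\[
Z_{k,\alpha}:=\frac{S_{\nu_k}}{\mu_k^{1/2+\alpha}} .
\]

\subsection{The Gaussian case}

Here deviations of the index are too unlikely to be seen at the speed of the MDP.

\begin{ass}\label{conc}
For some $\beta>2\alpha$, the sequence $(\nu_k/\mu_k)_k$ obeys an LDP with speed $\mu_k^\beta$ and a rate function $I$ that vanishes only at $1$.
\end{ass}

\begin{theorem}[{\cite[Theorem 3.4]{EL}}]\label{gauss}
Under Assumptions \ref{summands} and \ref{conc}, $(Z_{k,\alpha})_k$ obeys an MDP with speed $\mu_k^{2\alpha}$ and rate function $y^2/2$.
\end{theorem}

\begin{proof}
Take $m_k=\mu_k$ and $v_k=\mu_k^{2\alpha}$, so that $Z_k=Z_{k,\alpha}$ and $v_k/m_k\to0$. If $A$ is closed and $1\notin A$, then $\inf_AI>0$ by compactness of the level sets. As $\beta>2\alpha$, it follows that $v_k^{-1}\log\P(N_k\in A)\to-\infty$. In particular $\P(N_k\in G)\to1$ for every open $G\ni1$. So at speed $v_k$ the sequence $(N_k)_k$ obeys an LDP whose rate function is $0$ at $1$ and $\infty$ elsewhere. Apply Theorem \ref{main}.
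\end{proof}

\begin{example}\label{poisson}
Let the summands be as in Assumption \ref{summands}(i). A Poisson index with mean $k$ satisfies Assumption \ref{conc} with $\beta=1$, by Cram\'er's theorem. Now replace this index, with probability $e^{-k^2}$, by one that has mean $k$ and no exponential moments. Neither $\mu_k$ nor the LDP changes, so Theorem \ref{gauss} still applies. However, $\E e^{\theta S_{\nu_k}}=\E e^{\nu_k\Lambda(\theta)}=\infty$ for all $\theta\ne0$. A proof through the unconditional moment generating function, such as the one in \cite{EL}, therefore needs an additional truncation of the index.
\end{example}

\subsection{The non-Gaussian case}

Now the index and the summands deviate at the same speed, and both contribute to the rate function.

\begin{ass}\label{fluct}
For some $0<\gamma<\alpha+\frac12$, the sequence $(\nu_k/\mu_k^{1+2\alpha-\gamma})_k$ obeys an LDP with speed $\mu_k^\gamma$ and rate function $I$.
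\end{ass}

\begin{theorem}[{cf.\ \cite[Theorem 3.10]{EL}}]\label{nongauss}
Under Assumptions \ref{summands} and \ref{fluct}, $(Z_{k,\alpha})_k$ obeys an MDP with speed $\mu_k^\gamma$ and the rate function $J$ of \eqref{J}.
\end{theorem}

\begin{remark}
In \cite{EL} it is assumed that $0<\gamma\le2\alpha$ and that $I$ is convex with $I(s)\to\infty$ as $s\to\infty$. Since $2\alpha<\alpha+\frac12$, this is a special case of Assumption \ref{fluct}. The infimum there is written over $s\in\R^+$. Whether $s=0$ is admitted is irrelevant for $y\ne0$. For convex $I$ it is irrelevant for $y=0$ as well, unless $I=\infty$ on all of $(0,\infty)$. In that degenerate case $s=0$ must be admitted, since no rate function is identically infinite.
\end{remark}

\begin{proof}[Proof of Theorem \ref{nongauss}]
Take $m_k=\mu_k^{1+2\alpha-\gamma}$ and $v_k=\mu_k^\gamma$. Then $Z_k=Z_{k,\alpha}$ and $v_k/m_k=\mu_k^{2\gamma-1-2\alpha}\to0$. Apply Theorem \ref{main}.
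\end{proof}

\begin{example}\label{geom}
Let the summands be as in Assumption \ref{summands}(i), and let $\nu_k$ be geometric with parameter $p_k\to0$, so that $\mu_k=1/p_k$ (cf.\ \cite[Example 3.12]{EL}). Take $\gamma=\alpha$. From $\P(\nu_k>n)=(1-p_k)^n$ we get $\P(s<N_k\le s')=e^{-sv_k+o(v_k)}$ for $0\le s<s'\le\infty$. So Assumption \ref{fluct} holds with $I(s)=s$ for $s\ge0$, and $(Z_{k,\alpha})_k$ obeys an MDP with speed $p_k^{-\alpha}$ and rate function
\[
J(y)=\inf_{s\ge0}\Bigl\{\frac{y^2}{2s}+s\Bigr\}=\sqrt2\,|y| .
\]
Here $v_k^{-1}\log\E e^{tv_kZ_k}$ tends to $0$ for $|t|<\sqrt2$ and to $\infty$ for $|t|>\sqrt2$. This limit is not steep, and the G\"artner--Ellis theorem gives no lower bound away from $y=0$.
\end{example}

\section{Large deviations}

The condition $v_k/m_k\to0$ entered the proof of Theorem \ref{main} only through \eqref{mass}. For standard Gaussian summands $\E[L_t\mid N]=1$ holds exactly, so the condition can be dropped. The choice $m_k=v_k=\mu_k$ then proves the following, which was observed for a Poisson index in \cite[Example 4.4]{EL}.

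\begin{theorem}
Let the $X_i$ be i.i.d.\ standard Gaussian, let $\nu_k$ be independent of them, and let $\mu_k=\E\nu_k\to\infty$. If $(\nu_k/\mu_k)_k$ obeys an LDP with speed $\mu_k$ and rate function $I$, then $(S_{\nu_k}/\mu_k)_k$ obeys an LDP with speed $\mu_k$ and the rate function $J$ of \eqref{J}.
\end{theorem}

For other summands the rate function on this scale depends on their distribution. That situation is the subject of a side result, \cite[Theorem 4.3]{EL}, which we do not reprove. As stated in the arXiv version, it identifies the rate function as a Legendre transform, and this requires a further hypothesis on the index.

\begin{example}
Let the $X_i$ be standard Gaussian. Let $\nu_k=2k$ with probability $e^{-k}$, and $\nu_k=k$ otherwise. Then $\nu_k/\mu_k\le2$, $I(1)=0$, $I(2)=1$, and $I=\infty$ elsewhere, so Assumptions 4.1 and 4.2 of \cite{EL} hold. But $J(y)=\min\{y^2/2,\ y^2/4+1\}$ is not convex.
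\end{example}

\end{document}
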